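\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\osc}{osc}
\newcommand{\one}{\mathbf 1}
\newcommand{\done}{\hfill$\square$}

\title{Beyond $\alpha$-Potentials: A Sharp Logarithmic Law for the Nash Gap
of Nearly Kolmogorov Vehicle Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how close to a Nash equilibrium one can get in the $N$-vehicle games
of Hu, Wang, Zhang and Di, in the worst case over all games with a given matrix
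of interaction weights. Their guarantee rescales the objectives by one weight
vector. We let every coalition use its own weights, which leads to an asymmetry
index $s^\star$. Suppose that detailed balance holds up to a bounded factor
along every simple path, or that the weights are within a bounded factor of a
positive rank-one matrix. We prove that the normalized worst-case Nash gap then
lies between $s^\star$ and $O(s^\star\log N)$. Both ends occur for matrices
arbitrarily close to the Kolmogorov condition. In particular, we construct
games whose gap is $\Omega(s^\star\log N)$. The upper bound is out of reach of
the $\alpha$-potential guarantee: already for three vehicles, the best $\alpha$
over all functions and all rescalings can exceed the worst-case gap by an
arbitrarily large factor. The lower bounds use finite policy classes and
tailored interaction kernels.
\end{abstract}

\section{Introduction}

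How close to equilibrium can self-interested vehicles be brought when they
weigh one another asymmetrically? Hu, Wang, Zhang and Di \cite{HWZD} consider
games in which vehicle $i$ pays a private cost and, with weight $\lambda_{ij}$,
a cost for its proximity to vehicle $j$. They rescale the objectives,
symmetrize the interactions, and minimize the resulting $\alpha$-potential
function. This gives an approximate Nash equilibrium (NE). Its error bound is
proportional to an index $r^\star$ that vanishes exactly under the Kolmogorov
cyclic condition. They give no lower bound, so their work does not say whether
the error belongs to the game or to the method.

\paragraph{Challenges in going beyond one potential.}
An $\alpha$-potential function proves more than existence. It excludes every
cycle of unilateral deviations that each gain more than $\alpha$. Such cycles
can occur in games that have much better approximate equilibria, so a sharper
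existence theorem needs another tool. One may let coalitions move, each with
the rescaling that suits it best. But different coalitions then decrease
different functions, and one can undo the progress of another. We show that,
near the Kolmogorov condition, the worst-case price of this inconsistency is
a factor $\Theta(\log N)$.

\paragraph{Our work.}
Let $\Gap(\Lambda)$ be the smallest normalized equilibrium error that can be
guaranteed in all games with interaction matrix $\Lambda=(\lambda_{ij})$. Let
$s^\star$ be the largest average asymmetry that remains inside a coalition
after it has been optimally rescaled. Our results are the following.
\begin{itemize}
\item Suppose that $\Lambda$ is nearly Kolmogorov or nearly rank-one, up to a
factor $\kappa$ (Assumption~\ref{ass}). Then
\[
s^\star\le\Gap(\Lambda)\le C_\kappa\,s^\star\log N
\]
(Theorem~\ref{thm:main}). The constant depends only on $\kappa$, however
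different the vehicles are in size and sensitivity. The lower bound holds for
every $\Lambda$.
\item The logarithm cannot be removed or reduced. For every $\kappa>1$ and
$N\ge8$ there is a nearly Kolmogorov matrix with
$\Gap(\Lambda)\ge s^\star(\log_2N)/384>0$ (Theorem~\ref{thm:log}).
\item The bound of \cite{HWZD} is exact for some matrices
(Remark~\ref{rmk:exact}). For others it is too large by an unbounded factor,
and no other $\alpha$-potential function repairs this. Two cars and one truck
with perturbed rank-one weights suffice (Proposition~\ref{prop:truck}).
\end{itemize}

\paragraph{Organization of the paper.}
Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} sets
up the problem. Section~\ref{sec:main} states the results.
Section~\ref{sec:ex} describes two constructions, Section~\ref{sec:proofs}
contains the proofs, and Section~\ref{sec:end} lists what remains open.

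\section{Related work}\label{sec:lit}

\subsection{Potential structure and its limits}
Potential games \cite{MS} have been relaxed to near-potential games \cite{COP}
and to dynamic $\alpha$-potential games \cite{GLMSW,GLZ}. Rokade et al.\
\cite{RJPKT} bound $\alpha$ by the asymmetry of a network. Bayer, Kozics and
Sz\H{o}ke \cite{BKS} use Kolmogorov's criterion to characterize the directed
network games that can be rescaled into symmetric ones. The closest work is
\cite{HWZD}, which optimizes the rescaling when exact symmetry is unavailable.
All these potential arguments use one function for the whole game.

On the negative side, Lin et al.\ \cite{LLNK} bound from below the error of
potential approximations to priority games. Their bounds do not concern the
existence of equilibria. Pure equilibria can fail to exist in coordination
games on directed graphs \cite{ASW}. We quantify this kind of failure for a
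prescribed interaction matrix.

\subsection{Sources of the techniques}
Our existence proof adds small penalties at geometrically decreasing scales,
in the spirit of the Borwein--Preiss principle \cite{BP}. Fixing players in
phases, from large to small, is used for congestion games in \cite{CFGS}. The
bound $\Gap(\Lambda)\ge s^\star$ uses digraphs that Anbalagan et al.\
\cite{AHLNVW} built from a theorem of Haight \cite{H} to study well-supported
equilibria. The logarithmic example is built on a variant of Dijkstra's
self-stabilizing token ring \cite{D}. It was suggested by Ribe's quasi-linear
functional on $\ell_1$ \cite{R}, which in dimension $N$ is at distance of order
$\log N$ from the linear functionals. Of these results, only the digraph
theorem is invoked in our proofs.

\section{Methodology}\label{sec:model}

\subsection{Problem setup}
We use the model of \cite{HWZD} with $N\ge2$ vehicles. Vehicle $i\in[N]$
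chooses a policy $\phi_i\in\Pi_i$, has state
\[
dX_{i,t}=b_i(X_{i,t},\phi_i(t,X_{i,t}))\,dt
+\sigma_i(X_{i,t},\phi_i(t,X_{i,t}))\,dW_t,\qquad X_{i,0}=\xi_i\in\mathbb R^d,
\]
and minimizes
\[
\mathbb E\Big[\int_0^T\Big(f_i(X_{i,t},\phi_i(t,X_{i,t}))
+\sum_{j\ne i}\lambda_{ij}K(X_{i,t}-X_{j,t})\Big)dt+g_i(X_{i,T})\Big].
\]
The coefficients $b_i,\sigma_i$ are Lipschitz, the costs $f_i,g_i$ are
continuous with at most quadratic growth, and $\lambda_{ij}\ge0$. The kernel
$K$ is bounded, continuous and even. Policies are continuous, locally Lipschitz
in the state, and take values in a compact action set. Each $\Pi_i$ is compact
in the compact-open topology and need not be convex. We call this a
\emph{vehicle game}. We assume $\osc K:=\sup K-\inf K>0$, since otherwise the
vehicles do not interact.

Subtract $\inf K$ from the kernel and divide all costs by $T\osc K$. The
\emph{normalized} objectives have the form
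\begin{equation}\label{eq:pair}
J_i(\phi)=C_i(\phi_i)+\sum_{j\ne i}\lambda_{ij}k_{ij}(\phi),
\qquad k_{ij}=k_{ji}\in[0,1],
\end{equation}
where $k_{ij}$ depends only on $(\phi_i,\phi_j)$. The functions $C_i$ are
bounded, by the standard moment estimate for diffusions with bounded controls.
We call any game \eqref{eq:pair} with bounded $C_i$ a \emph{pairwise game}. A
profile $\phi$ is an $\epsilon$-NE if every exploitability
$\mathcal E_i(\phi)=J_i(\phi)-\inf_{\psi_i}J_i(\psi_i,\phi_{-i})$ is at most
$\epsilon$.

\begin{definition}[Worst-case Nash gap]
$\Gap(\Lambda)$ is the supremum of $\inf_\phi\max_i\mathcal E_i(\phi)$ over all
normalized vehicle games with interaction matrix $\Lambda$.
\end{definition}

Theorem 4.3 of \cite{HWZD}, applied to the kernel centered at the midpoint of
its range, gives
\begin{equation}\label{eq:r}
\Gap(\Lambda)\le\frac{r^\star}2,\qquad
r^\star=\inf_{p\in(0,\infty)^N}\max_i\frac1{p_i}
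\sum_{j\ne i}|p_i\lambda_{ij}-p_j\lambda_{ji}|.
\end{equation}
The next lemma lets us prove lower bounds with finite games.

\begin{lemma}[Realization on a line]\label{lem:real}
Consider a finite pairwise game with all $C_i=0$, and let $\eta>0$. There is a
deterministic one-dimensional vehicle game with velocity control, the same
matrix $\Lambda$, no private costs and one policy per strategy, in which each
$k_{ij}$ differs from the given one by at most $\eta$. Hence $\Gap(\Lambda)$ is
at least the value of $\min_\phi\max_i\mathcal E_i(\phi)$ in the finite game.
\end{lemma}

\subsection{Nearly Kolmogorov and nearly rank-one interactions}
The Kolmogorov cyclic condition is equivalent to detailed balance,
$p_i\lambda_{ij}=p_j\lambda_{ji}$ for some positive vector $p$. We relax it in
two ways.

\begin{assumption}\label{ass}
For some $\kappa\ge1$, one of the following holds.
\begin{itemize}
\item[(A)] \emph{Nearly Kolmogorov.} There is $p\in(0,\infty)^N$ such that, for
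every sequence of distinct players $i_0,\dots,i_m$,
\[
\prod_{l=1}^m p_{i_{l-1}}\lambda_{i_{l-1}i_l}\le
\kappa\prod_{l=1}^m p_{i_l}\lambda_{i_li_{l-1}}.
\]
\item[(B)] \emph{Nearly rank-one.} There are $\gamma_i,\tau_i>0$ with
$\gamma_i\tau_j\le\lambda_{ij}\le\kappa\gamma_i\tau_j$ for all $i\ne j$.
\end{itemize}
\end{assumption}

\begin{remark}[Scope of the assumption]
Suppose that all weights are positive and that, on every simple cycle, the
products of the weights in the two directions agree up to a factor $\kappa$.
Then (A) holds with $\kappa^2$. To see this, take $p_1=1$ and
$p_i=\lambda_{1i}/\lambda_{i1}$, which balances every pair containing player
$1$. A path avoiding player $1$ closes through that player to a simple cycle,
and deleting player $1$ from any other path leaves at most two such paths.

Condition (B) covers all-to-all weights of comparable size, with any pattern of
asymmetry. It also covers the perturbed rank-one matrices in the experiments of
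\cite{HWZD}. Neither condition restricts the spread of $p$, $\gamma$ or $\tau$.
\end{remark}

\section{Main Results}\label{sec:main}

For $S\subseteq[N]$ and a weight vector $q$, write
\[
q(S)=\sum_{i\in S}q_i,\qquad
D_S(q)=\sum_{i,j\in S,\ i<j}|q_i\lambda_{ij}-q_j\lambda_{ji}|.
\]
The function $D_S$ is a seminorm in $q$ and is nondecreasing in $S$.

\subsection{Coalition-wise rescaling and approximate NEs}\label{sec:alg}

Our first theorem needs no single good rescaling. It is enough that each
coalition has one, and that these rescalings agree up to a constant factor.

\begin{theorem}\label{thm:exist}
Let $\Lambda$ be any interaction matrix, and let $p\in(0,\infty)^N$,
$\kappa\ge1$ and $s>0$. Put $Q=\{q:p_i\le q_i\le\kappa p_i\text{ for all }i\}$.
Suppose that
\begin{equation}\label{eq:hyp}
\text{for every }S\subseteq[N]\text{ there is }q^S\in Q\text{ with }
D_S(q^S)\le s\,p(S).
\end{equation}
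Then every pairwise game with matrix $\Lambda$ has an $\epsilon$-NE with
$\epsilon=22\kappa^2s\,(\log_2N+16\kappa^2)$.
\end{theorem}

We describe how the equilibrium is reached. When the players outside $S$ are
held fixed, the rescaled potential of \cite{HWZD} for the remaining game is
\[
\Phi_S^q=\sum_{i\in S}q_i\Big(C_i+\sum_{j\notin S}\lambda_{ij}k_{ij}
+\frac12\sum_{j\in S\setminus\{i\}}\lambda_{ij}k_{ij}\Big).
\]
A \emph{move} from $\phi$ is a triple $(S;\phi,\psi)$ with $\psi=\phi$ outside
the coalition $S$. Given \emph{tolls} $e\in[0,\infty)^N$, its \emph{value} is
\[
V_S^q=\Phi_S^q(\phi)-\Phi_S^q(\psi)-\sum_{i\in S}q_ie_i.
\]
The \emph{restriction} of the move to $U\subseteq S$ is $(U;\phi,\psi^U)$,
where $\psi^U$ equals $\psi$ on $U$ and $\phi$ elsewhere. We denote its value
by $V_U^q$. The empty move has value zero.

Let $\theta=22\kappa^2s$. For a number $R_0>0$, define scales, active players
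and tolls by
\begin{gather*}
R_\ell=(2\kappa)^{-\ell}R_0,\qquad P_\ell=\{i:p_i\le R_\ell\},\\
e^0=0,\qquad e_i^{\ell+1}=e_i^\ell+\theta\,\one\{R_\ell/N<p_i\le R_\ell\}.
\end{gather*}
A profile is \emph{$\ell$-stable} if, with tolls $e^\ell$, every move from it
by a coalition $S\subseteq P_\ell$ satisfies
\begin{equation}\label{eq:stable}
V_S^q\le\theta R_\ell+3\kappa^2D_S(q)\qquad\text{for all }q\in Q.
\end{equation}

\begin{algorithm}[H]
\caption{Coalition moves at decreasing scales}\label{alg}
\begin{algorithmic}[1]
\State Take any profile $\phi$, and $R_0\ge\max_ip_i$ so large that $\phi$ is
$0$-stable.
\State Let $L$ be the first index with $P_L=\emptyset$.
\For{$\ell=0,\dots,L-1$}
\While{$\phi$ is not $(\ell+1)$-stable}
\State Choose a move $(S;\phi,\psi)$ and $q\in Q$ that violate
$(\ell+1)$-stability.
\State Choose $U\subseteq S$ maximizing $V_U^q$ with tolls $e^{\ell+1}$, and
set $\phi\gets\psi^U$.
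\EndWhile
\EndFor
\State \Return $\phi$.
\end{algorithmic}
\end{algorithm}

The tolls pay for the disagreement between the weights of different coalitions.
Each player's toll rises at only $O(\log N)$ scales, which is the source of the
logarithm. The algorithm is an existence argument, and we make no claim about
its running time.

\subsection{The worst-case Nash gap}

Define the \emph{coalition asymmetry index}
\begin{equation}\label{eq:s}
s^\star=\max_{\emptyset\ne S\subseteq[N]}\
\min_{q\in[0,\infty)^S,\ q(S)=1}D_S(q).
\end{equation}

\begin{prop}\label{prop:lower}
Every interaction matrix satisfies $\Gap(\Lambda)\ge s^\star$.
\end{prop}

Under Assumption~\ref{ass}, the minimizers in \eqref{eq:s} can be replaced by
weights that satisfy \eqref{eq:hyp}. This gives the two-sided estimate.

\begin{theorem}[Logarithmic law]\label{thm:main}
Under Assumption~\ref{ass},
\[
s^\star\le\Gap(\Lambda)\le220\,\kappa^{10}\,(\log_2N+16\kappa^4)\,s^\star.
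\]
\end{theorem}

One might expect the logarithm to be an artifact of the multiscale argument.
The next theorem shows that it is necessary.

\begin{theorem}[Sharpness]\label{thm:log}
For every $\kappa>1$ and $N\ge8$ there is an $N\times N$ interaction matrix
satisfying condition \textup{(A)} such that
\[
\Gap(\Lambda)\ge\frac{\log_2N}{384}\,s^\star>0.
\]
\end{theorem}

Thus, for each fixed $\kappa>1$, the supremum of $\Gap(\Lambda)/s^\star$ over
the matrices that satisfy Assumption~\ref{ass} and have $s^\star>0$ is
$\Theta(\log N)$.

\subsection{Comparison with $\alpha$-potential functions}

\begin{remark}[Matrices for which \eqref{eq:r} is exact]\label{rmk:exact}
Let $N=2m+1$ and $\delta>0$. Put $\lambda_{ij}=1+\delta$ if
$j-i\in\{1,\dots,m\}$ modulo $N$, and $\lambda_{ij}=1$ otherwise. Summing
$q_i\lambda_{ij}-q_j\lambda_{ji}$ over the pairs of the first kind gives
$D_{[N]}(q)\ge m\delta\,q([N])$. Uniform weights give $r^\star\le2m\delta$.
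Hence $s^\star=\Gap(\Lambda)=r^\star/2=m\delta$. So neither \eqref{eq:r} nor
the lower bound of Theorem~\ref{thm:main} can be improved by a uniform factor.
These matrices satisfy (A) with $\kappa=(1+\delta)^N$.
\end{remark}

For heterogeneous vehicles the picture changes. Call $\Phi$ a \emph{rescaled
$\alpha$-potential function} if there is $p\in(0,\infty)^N$ such that
\[
\big|p_i\big(J_i(\psi)-J_i(\phi)\big)-\big(\Phi(\psi)-\Phi(\phi)\big)\big|
\le p_i\alpha
\]
whenever $\phi$ and $\psi$ differ only in the policy of player $i$. The
functions of \cite{HWZD} are of this kind. Here $\Phi$ is arbitrary, and both
$\Phi$ and $p$ may depend on the whole game.

\begin{prop}\label{prop:truck}
For every integer $H\ge1$ and $\delta\in(0,1]$ there is a $3\times3$ matrix
satisfying \textup{(B)} with $\kappa=1+\delta$ such that
\begin{itemize}
\item[(i)] $\Gap(\Lambda)\le6000\,\delta/H^2$;
\item[(ii)] some normalized vehicle game with matrix $\Lambda$ has no rescaled
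$\alpha$-potential function with $\alpha\le\delta/(7H)$.
\end{itemize}
\end{prop}

\section{Examples}\label{sec:ex}

Both examples are finite pairwise games without private costs.

\subsection{A ring with relays at every scale}\label{sec:ring}

In this example a token circulates around a ring. At each scale $2^\ell$, a
pair of relays earns the ring a profit $\delta2^\ell$ once in every
$2^{\ell+2}$ steps. Every scale therefore contributes $\delta/4$ per step. The
index $s^\star$ counts each pair of relays only once, and it sees a geometric
series.

\paragraph{Players and weights.}
Fix $m\ge1$ and $0<\delta\le1/6$, and let $n=2^{m+1}$. There are \emph{ring
players} $0,\dots,n-1$ and \emph{relays} $u_\ell,v_\ell$ for $0\le\ell<m$. Ring
player $t$ is an \emph{$\ell$-entry} if $t\equiv2^\ell$ modulo $2^{\ell+2}$,
and an \emph{$\ell$-exit} if $t\equiv3\cdot2^\ell$ modulo $2^{\ell+2}$. There
are $n_\ell=n/2^{\ell+2}$ of each kind. In increasing order they alternate,
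starting with an entry. No player has two roles, and player $0$ has none. Put
\[
w_\ell=4^\ell,\qquad d_\ell=\delta2^\ell,\qquad\varepsilon=\delta m/4.
\]
Let $h_t=-w_\ell$ at an $\ell$-entry, $h_t=w_\ell+d_\ell$ at an $\ell$-exit,
and $h_t=0$ otherwise. Then $\sum_th_t=\sum_\ell n_\ell d_\ell=n\varepsilon$.
Let $\bar h=\varepsilon+\max_t|h_t|$.

Set $p_i=1$ for ring players and $p_i=1/m$ for relays. We specify
$\hat\lambda_{ij}=p_i\lambda_{ij}$ as follows, with all other entries zero.
\begin{center}
\begin{tabular}{llll}
$i$&$j$&$\hat\lambda_{ij}$&$\hat\lambda_{ji}$\\\hline
ring player $t$&ring player $t+1\bmod n$&$6n\bar h$&$6n\bar h$\\
$\ell$-entry&$u_\ell$&$w_\ell$&$w_\ell$\\
$\ell$-exit&$v_\ell$&$w_\ell+d_\ell$&$w_\ell+d_\ell$\\
$u_\ell$&$v_\ell$&$w_\ell-d_\ell$&$w_\ell+2d_\ell$
\end{tabular}
\end{center}

\paragraph{Ring interactions.}
Define $E_0=4n\bar h$, $E_{t+1}=E_t+h_t-\varepsilon$ and $F_t=(6n-t)\bar h$.
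Then $E_n=E_0$, and
\begin{equation}\label{eq:EF}
3n\bar h\le E_t\le5n\bar h\le F_t\le6n\bar h\qquad(0\le t\le n).
\end{equation}
Ring player $t$ chooses a color $x_t\in\mathbb Z_n$. For $1\le t<n$,
\emph{link} $t$ joins players $t-1$ and $t$. It costs each of them $0$, $E_t$
or $F_t$, according as its \emph{difference} $x_{t-1}-x_t$ is $0$, $1$ or
anything else. Link $n$ joins players $n-1$ and $0$. It costs $E_n$ if their
colors agree, and $0$ otherwise. Dividing these costs by $6n\bar h$ defines the
corresponding $k_{ij}\in[0,1]$.

\paragraph{Relay interactions.}
The relays $u_\ell$ and $v_\ell$ choose vectors $y$ and $z$ in
$\mathbb Z_n^{n_\ell}$. Let $b(z)$ be the largest $j$ with $z_1=\dots=z_j$. If
$t$ is the $j$th $\ell$-entry and $t'$ is the $j$th $\ell$-exit, put
\[
k_{t,u_\ell}=\one\{x_t\ne y_j\},\qquad
k_{u_\ell,v_\ell}=\one\{y\ne z\},\qquad
k_{t',v_\ell}=\one\{b(z)=j,\ x_{t'}\ne z_1\}.
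\]

\subsection{Two cars and a truck}\label{sec:truck}

The vehicles have sizes $\tau=(1,1,H)$. The weights are
$\lambda_{ij}=\tau_j/\tau_i$, except that $\lambda_{21}=1+\delta$. This is the
size model used in the experiments of \cite{HWZD}, with one perturbed entry.
Vehicle $i$ chooses $x_i\in\mathbb Z_{2H}$. Let $\zeta(x)=\min\{x,H\}/H$ for
the representative $x\in\{0,\dots,2H-1\}$, and put
\[
k_{12}=\big(1-\tfrac\delta3\big)\one\{x_1\ne x_2\},\qquad
k_{13}=\big(1-\tfrac\delta6\big)\big(1-\zeta(x_1-x_3)\big),\qquad
k_{23}=\zeta(x_2-x_3).
\]

\section{Proofs}\label{sec:proofs}

\subsection*{Proof of Lemma~\ref{lem:real}}
Assume $\eta<1$. Label the strategies of all players by distinct positive
integers $\nu$. The numbers $2^\nu-2^{\nu'}$ with $\nu>\nu'$ are distinct and
positive. So there is an even, continuous, compactly supported
$K:\mathbb R\to[0,1]$ with $K(0)=1$ and
$K(2^\nu-2^{\nu'})=k_{ij}(\nu,\nu')$ whenever $\nu,\nu'$ belong to different
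players $i,j$.

Take $T=1$, $\xi_i=0$, $f_i=g_i=0$ and $dX_{i,t}=\phi_i\,dt$. Fix a $C^1$
function $\chi$ with $\chi(0)=0$ and $\chi=1$ on $[\eta,1]$. Strategy $\nu$
becomes the policy $2^\nu\chi'(t)$, under which the vehicle is at $2^\nu$
throughout $[\eta,1]$. Thus $T\osc K=1$, and each $k_{ij}$ changes by at most
$\eta$. Each $\mathcal E_i$ changes by at most
$2\eta\sum_{j\ne i}\lambda_{ij}$. Letting $\eta\to0$ gives the last claim.
\done

\subsection*{Proof of Theorem~\ref{thm:exist}}
For given tolls, define the \emph{margin} of a move by $S$ as
$\min_{r\in Q}\big(V_S^r+D_S(r)\big)$. The first lemma says that a move that is
good for one weight vector, and is nearly as good as its best restriction,
remains good for all weight vectors.

\begin{lemma}[Change of weights]\label{lem:change}
Fix tolls, a move $(S;\phi,\psi)$, $q\in Q$ and $c\in[0,\kappa^{-2}]$. Let
$M=\max_{U\subseteq S}V_U^q$. Then the margin of the move is at least
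\[
\kappa\big((1+c)V_S^q-M-3D_S(q)\big).
\]
\end{lemma}

\begin{proof}
Values are linear in the weights, so write $V_U^q=\sum_{i\in U}q_iG_i^U$. For
$i\in U\subseteq S$, the definitions give
\begin{equation}\label{eq:cut}
G_i^S-G_i^U=\sum_{j\in S\setminus U}\lambda_{ij}
\Big(k_{ij}(\psi^U)-\frac{k_{ij}(\phi)+k_{ij}(\psi)}2\Big)
\le\sum_{j\in S\setminus U}\lambda_{ij}.
\end{equation}
Let $r\in Q$ and $u=(1+c)q-r/\kappa$. Since $q/\kappa\le r\le\kappa q$, the
ratios $\pi_i=u_i/q_i$ lie in $[0,1]$. Put $U_x=\{i\in S:\pi_i>x\}$. By
\eqref{eq:cut},
\[
V_S^u=\int_0^1\sum_{i\in U_x}q_iG_i^S\,dx
\le M+\sum_{i,j\in S,\ \pi_i>\pi_j}(\pi_i-\pi_j)q_i\lambda_{ij}.
\]
Each unordered pair occurs at most once in the last sum, and
\[
(\pi_i-\pi_j)q_i\lambda_{ij}
=(u_i\lambda_{ij}-u_j\lambda_{ji})+\pi_j(q_j\lambda_{ji}-q_i\lambda_{ij}).
\]
Therefore $V_S^u\le M+D_S(u)+D_S(q)\le M+3D_S(q)+D_S(r)/\kappa$. Substituting
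$V_S^u=(1+c)V_S^q-V_S^r/\kappa$ proves the lemma.
\end{proof}

Consecutive moves $(S_t;\psi^{t-1},\psi^t)$, $1\le t\le k$, have the
\emph{concatenation} $(S;\psi^0,\psi^k)$, where $S=\bigcup_tS_t$.

\begin{lemma}[Concatenation]\label{lem:cat}
Fix tolls. If the margins of $k$ consecutive moves sum to at least $\mu$, then
their concatenation satisfies $V_S^r\ge\mu-kD_S(r)$ for all $r\in Q$.
\end{lemma}

\begin{proof}
Up to terms that do not depend on the policies in $S_t$, the difference
$\Phi_S^r-\Phi_{S_t}^r$ equals
\[
\frac12\sum_{i\in S_t,\ j\in S\setminus S_t}
(r_j\lambda_{ji}-r_i\lambda_{ij})k_{ij}.
\]
During move $t$ this changes by at most $D_S(r)-D_{S_t}(r)$. If that move has
margin $\mu_t$, it follows that
\[
\Phi_S^r(\psi^{t-1})-\Phi_S^r(\psi^t)\ge\mu_t+\sum_{i\in S_t}r_ie_i-D_S(r).
\]
Sum over $t$. The tolls are nonnegative and the sets $S_t$ cover $S$, which
gives the claim.
\end{proof}

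Let $n=\lceil4\kappa^2\rceil$, so that
\begin{equation}\label{eq:theta}
(n+3\kappa^2+3)s\le\theta/2.
\end{equation}
The players with $p_i\le R_\ell/N$ have total weight at most $R_\ell$. Hence,
for $S\subseteq P_\ell$ and $q\in Q$,
\[
\sum_{i\in S}q_i(e_i^{\ell+1}-e_i^\ell)\ge\theta\,(p(S)-R_\ell).
\]
Combining this with Lemma~\ref{lem:cat} and \eqref{eq:hyp} gives the following
estimate. Take at most $n$ consecutive moves by coalitions in $P_\ell$, whose
margins with tolls $e^{\ell+1}$ sum to at least $\mu$. Then their
concatenation, with tolls $e^\ell$ and $q=q^S$, satisfies
\begin{equation}\label{eq:key}
V_S^q\ge\mu+(\theta-ns)\,p(S)-\theta R_\ell.
\end{equation}

\paragraph{Step 1: each stage makes fewer than $n$ moves.}
Costs are bounded, so the number $R_0$ in Algorithm~\ref{alg} exists. Suppose
that stage $\ell$ starts from an $\ell$-stable profile $\phi^\ell$. Passing
from $S$ to the maximizing set $U$ does not decrease the value, and
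$D_U(q)\le D_S(q)$. So the executed move still violates $(\ell+1)$-stability,
and none of its restrictions has larger value. By Lemma~\ref{lem:change} with
$c=\kappa^{-2}$, its margin with tolls $e^{\ell+1}$ is at least
\[
\frac{V_U^q-3\kappa^2D_U(q)}\kappa>\frac{\theta R_{\ell+1}}\kappa
=\frac{\theta R_\ell}{2\kappa^2}.
\]
If the stage made $n$ moves, then \eqref{eq:key} would apply to them with
$\mu>2\theta R_\ell$. Their concatenation would have
$V_S^q>\theta R_\ell+3\kappa^2D_S(q)$, by \eqref{eq:hyp} and \eqref{eq:theta}.
This contradicts the $\ell$-stability of $\phi^\ell$. So the stage ends at an
$(\ell+1)$-stable profile $\phi^{\ell+1}$, and the algorithm returns $\phi^L$.

\paragraph{Step 2: the later stages together do little harm.}
Let $(Z_\ell;\phi^\ell,\phi^L)$ be the concatenation of all moves made in
stages $\ell,\dots,L-1$. We call it the $\ell$th \emph{tail}. Note that
$Z_\ell\subseteq P_{\ell+1}$. We claim that
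\begin{equation}\label{eq:tail}
p(Z_\ell)\le8R_\ell,\quad\text{and the $\ell$th tail has margin at least }
{-4}\kappa\theta R_\ell\text{ with tolls }e^\ell.
\end{equation}
This is clear for the empty tail $\ell=L$. Assume it for $\ell+1$. The
$\ell$th tail consists of fewer than $n$ moves of positive margin, followed by
the $(\ell+1)$st tail. So \eqref{eq:key} applies with $S=Z_\ell$, $q=q^S$ and
$\mu=-4\kappa\theta R_{\ell+1}=-2\theta R_\ell$. It gives
\[
V_S^q\ge(\theta-ns)\,p(S)-3\theta R_\ell.
\]
Every restriction of the tail is a move from the $\ell$-stable profile
$\phi^\ell$. Hence $M=\max_{U\subseteq S}V_U^q\le\theta R_\ell+3\kappa^2s\,p(S)$.
Using \eqref{eq:theta}, we obtain
\[
0\ge V_S^q-M-3D_S(q)\ge\frac\theta2\,p(S)-4\theta R_\ell.
\]
Comparing the two ends gives $p(S)\le8R_\ell$. The second inequality and
Lemma~\ref{lem:change} with $c=0$ give the bound on the margin. This proves
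\eqref{eq:tail}.

\paragraph{Step 3: exploitability.}
Fix a player $i$, and let $\ell$ satisfy $R_{\ell+1}<p_i\le R_\ell$. If her
toll rose at an index $\ell'<\ell$, then
$2^{\ell-\ell'}p_i\le R_{\ell'}<Np_i$. Hence $e_i^\ell\le\theta\log_2N$.

Suppose that she can gain $\Gamma\ge e_i^\ell$ by deviating from $\phi^L$.
Since $\Phi^r_{\{i\}}=r_iJ_i$, this deviation is a move of margin
$p_i(\Gamma-e_i^\ell)$ with tolls $e^\ell$. Append it to the $\ell$th tail. The
coalition $S=Z_\ell\cup\{i\}$ lies in $P_\ell$ and has $p(S)\le9R_\ell$. For
$q=q^S$, Lemma~\ref{lem:cat}, \eqref{eq:tail} and the stability of $\phi^\ell$
yield
\[
p_i(\Gamma-e_i^\ell)-4\kappa\theta R_\ell-2D_S(q)
\le\theta R_\ell+3\kappa^2D_S(q).
\]
Here $(3\kappa^2+2)D_S(q)\le45\kappa^2sR_\ell\le3\theta R_\ell$. Therefore
$p_i(\Gamma-e_i^\ell)\le8\kappa\theta R_\ell\le16\kappa^2\theta p_i$. We
conclude that $\mathcal E_i(\phi^L)\le\theta(\log_2N+16\kappa^2)$.
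\done

\subsection*{Proof of Proposition~\ref{prop:lower}}
Let $S$ attain the maximum in \eqref{eq:s}. We have
$D_S(q)=\max_z\sum_{i\in S}q_i\sum_{j\in S\setminus\{i\}}\lambda_{ij}z_{ij}$,
where $z$ ranges over antisymmetric matrices with entries in $[-1,1]$. By the
minimax theorem, some such $z$ satisfies
$\sum_{j\in S\setminus\{i\}}\lambda_{ij}z_{ij}\ge s^\star$ for all $i\in S$.

Theorem 4.4 of \cite{AHLNVW} states that, for all positive integers $k,l$,
there is a finite digraph in which every directed cycle has length at least
$k$, and for every set of at most $l$ vertices some vertex has an arc to each
of them. Take $k=N+1$ and $l=N$. Each player chooses a vertex $x_i$. For
$i,j\in S$ with $z_{ij}>0$, put
\[
k_{ij}=k_{ji}=z_{ij}\,\one\{\text{there is no arc from $x_i$ to $x_j$}\}.
\]
All other interactions and all private costs vanish.

In any profile, some $i\in S$ has no arc from $x_i$ to any $x_j$ with $j\in S$.
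Otherwise there would be a directed cycle of length at most $N$. Let this
player switch to a vertex with arcs to all these $x_j$. She saves
$\lambda_{ij}z_{ij}$ when $z_{ij}>0$, and loses at most $\lambda_{ij}|z_{ij}|$
when $z_{ij}<0$. Her gain is at least $s^\star$, and Lemma~\ref{lem:real}
completes the proof.
\done

\subsection*{Proof of Theorem~\ref{thm:main}}
The lower bound is Proposition~\ref{prop:lower}. For the upper bound, take $p$
from condition (A), or $p_i=\tau_i/\gamma_i$ under condition (B). In both cases
$p_j\lambda_{ji}\le\kappa p_i\lambda_{ij}$ for all $i\ne j$. We first show that
every nonempty $S$ has a nonempty subset $U$ and weights $q$ with
\begin{equation}\label{eq:peel}
p\le q\le\kappa^2p\text{ on }U,\qquad q=0\text{ on }S\setminus U,\qquad
D_S(q)\le10\kappa s^\star q(U).
\end{equation}

\emph{Case (A).} The hyperplanes $q_i\lambda_{ij}=q_j\lambda_{ji}$ cut the
simplex in \eqref{eq:s} into polytopes on which $D_S$ is linear. So the minimum
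is attained at a vertex $q$ of one of them. Let $U$ be its support, and join
$i,j\in U$ if $q_i\lambda_{ij}=q_j\lambda_{ji}>0$.

This graph is connected. Otherwise we could scale $q$ slightly up or down on
one component, and compensate by scaling the rest of $U$. This preserves the
sum, the support and the sign of every $q_i\lambda_{ij}-q_j\lambda_{ji}$, which
is impossible at a vertex. Multiplying the equalities along a simple path and
using (A), we see that $q_i/p_i$ varies by a factor of at most $\kappa$ on $U$.
A multiple of $q$ then satisfies \eqref{eq:peel}.

\emph{Case (B).} Now $\tau_i\tau_j\le p_i\lambda_{ij}\le\kappa\tau_i\tau_j$.
Take $q\ge0$ on $S$ with $q(S)=1$ and $D_S(q)\le s^\star$, and write
$\pi_i=q_i/p_i$. Choose $a\ge0$ such that both $\{j\in S:\pi_j\le a\}$ and
$\{j\in S:\pi_j\ge a\}$ have $\tau$-weight at least $\tau(S)/2$. Let $\pi_i'$
be the point of $[a/\kappa,\kappa a]$ nearest to $\pi_i$. The inequality
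\[
|q_i\lambda_{ij}-q_j\lambda_{ji}|\ge\tau_i\tau_j|\pi_i-\pi_i'|
\]
holds if $\pi_i>\kappa a$ and $\pi_j\le a$. It also holds if $\pi_i<a/\kappa$
and $\pi_j\ge a$. Summing over each of these two families of pairs gives
\begin{equation}\label{eq:median}
\tau(S)\sum_{i\in S}\tau_i|\pi_i-\pi_i'|\le4s^\star.
\end{equation}
If $\sum_{i\in S}p_i|\pi_i-\pi_i'|\ge1/2$, then some $i$ has
$\tau(S)\tau_i\le8s^\star p_i$. In this case $U=\{i\}$, with weight $p_i$,
satisfies \eqref{eq:peel}. Otherwise the weights $q_i'=\pi_i'p_i$ have
$q'(S)>1/2$, so $a>0$. By \eqref{eq:median},
\[
D_S(q')\le s^\star+4\kappa s^\star\le10\kappa s^\star q'(S).
\]
Then $U=S$, with weights $\kappa q'/a$, satisfies \eqref{eq:peel}.

\emph{Conclusion.} Given $S$, define $q^S$ on $U$ by \eqref{eq:peel}, and
continue recursively on $S\setminus U$. Set $q^S=p$ outside $S$. For $i\in U$
and $j\in S\setminus U$ we have $q_j^S\lambda_{ji}\le\kappa^3q_i\lambda_{ij}$,
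and hence $|q_i^S\lambda_{ij}-q_j^S\lambda_{ji}|\le\kappa^3q_i\lambda_{ij}$.
So the pairs meeting $U$ contribute at most
$\kappa^3D_S(q)\le10\kappa^6s^\star p(U)$ to $D_S(q^S)$. By induction,
$D_S(q^S)\le10\kappa^6s^\star p(S)$. Apply Theorem~\ref{thm:exist} with
$\kappa^2$ in place of $\kappa$, and let $s$ decrease to $10\kappa^6s^\star$.
\done

\subsection*{Proof of Theorem~\ref{thm:log}}
We use the game of Section~\ref{sec:ring}.

\paragraph{Step 1: condition (A).}
The matrix $\hat\lambda$ is symmetric except on the pairs $\{u_\ell,v_\ell\}$.
There the ratio of the two entries is
$(1+2\delta2^{-\ell})/(1-\delta2^{-\ell})\le\exp(4\delta2^{-\ell})$. A simple
path uses each pair at most once. So (A) holds as soon as $e^{8\delta}\le\kappa$.

\paragraph{Step 2: $s^\star\le24\delta$.}
Let $\beta_\ell=(w_\ell-d_\ell)/(w_\ell+2d_\ell)$, so that
$0\le1-\beta_\ell\le3\delta2^{-\ell}\le1/2$. Fix a nonempty coalition $S$ with
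$k$ ring players. We look for weights of the form $q_i=\pi_ip_i$. If $k=0$, the
choice $\pi_{u_\ell}=1$, $\pi_{v_\ell}=\beta_\ell$ gives $D_S(q)=0$.

If $k\ge1$, let $L$ be the integer with $k\le2^L<2k$. Call a level $\ell$
\emph{high} if $\ell\ge L$, and \emph{low} otherwise. Split the ring players of
$S$ into maximal cyclically consecutive \emph{runs}. Since $2^L$ divides $n$, a
run contains at most one multiple of $2^L$. So it contains at most one entry or
exit of a high level. For each high $\ell$, put $\pi=\beta_\ell$ on $v_\ell$
and on every run containing an $\ell$-exit. Put $\pi=1$ elsewhere.

Ring links contribute nothing to $D_S(q)$, and neither do pairs containing a
high relay. The low pairs $\{u_\ell,v_\ell\}$ contribute at most
$\sum_{\ell<L}3\delta2^\ell\le6\delta k$. It remains to bound the pairs that
join a low relay to a run with $\pi\ne1$. Such a run contains a multiple of
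$2^L$. If it has $a$ players, it therefore contains at most $a/2^\ell$ other
multiples of $2^\ell$, for each $\ell<L$. Its contribution is at most
\[
\sum_{\ell<L}\frac a{2^\ell}\cdot2\cdot4^\ell\cdot3\delta2^{-L}\le6\delta a.
\]
Altogether $D_S(q)\le12\delta k$, while $q(S)\ge k/2$.

\paragraph{Step 3: in every profile, some player can gain at least
$\varepsilon$.}
Consider first the relays, with their costs multiplied by $p_i=1/m$. If
$u_\ell$ copies the colors of the $\ell$-entries, she pays at most
$w_\ell-d_\ell$. Any other choice costs at least $w_\ell$. If $v_\ell$ copies
$u_\ell$, she pays at most $w_\ell+d_\ell$, since at most one exit term is
nonzero. Any other choice costs at least $w_\ell+2d_\ell$. In original units, a
relay that does not copy can thus gain at least $md_\ell\ge\varepsilon$. So
assume that all relays copy. There are three cases.

\emph{Some link $t<n$ has difference outside $\{0,1\}$.} Let player $t$ adopt
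the color $x_{t-1}$. She saves $F_t$ on link $t$. By \eqref{eq:EF}, the cost of
link $t+1$ rises by at most $F_{t+1}$. Her relay cost rises by at most $|h_t|$.
She gains at least $\bar h-|h_t|\ge\varepsilon$.

\emph{All colors agree.} Let player $0$ increase her color by one. She saves
$E_n=E_0$ on link $n$ and pays $E_1$ on link $1$. Since $h_0=0$, she gains
$\varepsilon$.

\emph{All differences lie in $\{0,1\}$, and $t$ is the first link with
difference $1$.} The players $0,\dots,t-1$ have a common color $c$. Every later
player has a color $c-j$ with $1\le j\le n-1$, which differs from $c$. Let
player $t$ adopt $c$. She saves $E_t$ on link $t$. The cost of link $t+1$ goes
either from $0$ to $E_{t+1}$, or from $E_{t+1}$ to $F_{t+1}\le2E_{t+1}$. In
both cases it rises by at most $E_{t+1}$.

Her saving in relay cost is at least $h_t$. This is immediate unless she is an
exit. If she is the $j$th $\ell$-exit, then exactly the first $j$ of the
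$\ell$-entries have color $c$. Since the relays copy, $b(z)=j$ and $z_1=c$, so
her relay cost falls from $w_\ell+d_\ell=h_t$ to zero. Her total gain is at
least $E_t-E_{t+1}+h_t=\varepsilon$.

\paragraph{Step 4: conclusion.}
By Lemma~\ref{lem:real}, $\Gap(\Lambda)\ge\delta m/4\ge ms^\star/96$. Given
$N\ge8$, take $m=\lfloor\log_2N\rfloor-2$. Then $m\ge(\log_2N)/4$ and
$n+2m\le N$. Add noninteracting players to reach $N$, which affects none of the
steps above. Finally, $\Gap(\Lambda)>0$ forces $s^\star>0$ by
Theorem~\ref{thm:main}.
\done

\subsection*{Proof of Proposition~\ref{prop:truck}}
We use the game of Section~\ref{sec:truck}. Its matrix satisfies (B) with
$\gamma_i=1/\tau_i$.

(i) Let $p=(1,1,H^2)$. For $S=\{1,2\}$, the weights $(1+\delta,1)$ give
$D_S=0$. For every other proper subset, $D_S(p)=0$. For the full set,
$D_S(p)=\delta$. So \eqref{eq:hyp} holds with $\kappa=2$ and $s=\delta/H^2$.
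Theorem~\ref{thm:exist} gives the claim, since $88(\log_23+64)<6000$.

(ii) Start at $(0,0,0)$. Let cars $1$ and $2$ alternately advance by one, $H$
times each, and then let the truck advance by $H$. Doing this twice returns to
the start. The three kinds of step gain, respectively,
\[
\Big(1-\frac\delta6\Big)-\Big(1-\frac\delta3\Big)=\frac\delta6,\qquad
(1+\delta)\Big(1-\frac\delta3\Big)-1\ge\frac\delta3,\qquad
\frac{1-(1-\delta/6)}H=\frac\delta{6H}.
\]
Apply Lemma~\ref{lem:real} with $\eta$ so small that every step still gains
more than $\delta/(7H)$. A rescaled $\alpha$-potential function with
$\alpha\le\delta/(7H)$ would decrease strictly at every step of this cycle,
which is impossible.
\done

\section{Conclusions and Future Work}\label{sec:end}

For nearly Kolmogorov and nearly rank-one interactions, the coalition asymmetry
index determines the worst-case Nash gap up to a factor $O(\log N)$. For nearly
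Kolmogorov interactions this factor is optimal. The $\alpha$-potential
guarantee is exact on some of these matrices and loses an unbounded factor on
others.

Several questions remain. We have not proved a logarithmic upper bound in terms
of $s^\star$ for arbitrary matrices, where coalitions may need very different
weights. We do not know whether the logarithm is necessary under condition (B)
alone. Our lower bounds use finite policy classes and kernels that are not
monotone in the distance, so smaller gaps may hold for specific traffic models.
Finally, it would be useful to know when the coalition moves of
Algorithm~\ref{alg} can be found efficiently.

\end{document}
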